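# Extrinsic Equivariance Provably Learns Latent Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks can outperform unconstrained ones even when their built-in symmetry is not the symmetry of the task, as when image rotations stand in for rotations of a scene viewed at an angle. Wang et al. call such a symmetry *extrinsic* and leave open when it helps. We study this question for a high-dimensional latent state observed through a linear camera. The task is invariant under an unknown action of an unknown subgroup $H$ of the model's finite group $G$. Suppose the transformed copies of the data are linearly independent, and the two actions have a weak correlation, which may vanish polynomially in the dimension. We prove that a bounded number of gradient steps on an equivariant first layer recovers the latent symmetry. The trained network asymptotically attains the Bayes-optimal error of a learner that is told this symmetry. This equals the error of the unconstrained network on $|H|$ times as much data. In the worst case, no kernel method obtains any of this gain. We also show that an error floor can appear when the copies are linearly dependent, even if the equivariance is extrinsic at almost every point.

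## 1 Introduction

When a task and a model share a finite symmetry group $G$, equivariance is worth about $|G|$ times more data [3, 4, 5]. In practice the two symmetries often differ. Consider a robot that watches a table through a tilted camera. Rotating the objects preserves the task, but rotating the image produces a picture that the camera could never take. A network invariant to image rotations therefore ties each real input only to inputs that never occur, which seems useless. Yet such networks learn from markedly fewer samples than unconstrained ones [2].

Wang et al. [1] bound the error of a model whose symmetry contradicts the labels. For an extrinsic symmetry, which moves data out of distribution, their bounds are zero. They give examples of harm and pose the problem of understanding when extrinsic equivariance helps. How can a constraint on impossible inputs teach a network a symmetry it was never given, and how much of the usual benefit survives?

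We make four contributions. First, we strengthen the pointwise notion of [1] to *linearly extrinsic* equivariance. This is exactly the condition under which an equivariant layer can implement every linear map on the data (Proposition 3.2). Such a layer can convert the imposed symmetry into any latent one.

Second, we prove that gradient training performs this conversion (Theorem 4.4). For a target with a cubic component, a correlation of $d^{-1/4+\epsilon}$ between the two actions is enough, where $d$ is the latent dimension. The layer converges because its iterates follow a random walk on the latent group.

Third, we prove that the whole benefit survives (Theorem 4.5, the main result). For an explicit curve $\mathcal E$, the asymptotic errors from $n$ samples are as follows.

| Learner | Error |
|---|---|
| Best possible learner that is told the latent symmetry | $\mathcal E(\lvert H\rvert n)$ |
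| Trained extrinsically equivariant network | $\mathcal E(\lvert H\rvert n)$ |
| The same network and training without equivariance | $\mathcal E(n)$ |
| Any kernel method, on a worst-case camera | at least $\mathcal E(n)$ |

Fourth, we prove that pointwise extrinsic equivariance alone does not suffice. If the copies of the data span too few dimensions, the network can have a constant error at every sample size (Theorem 5.1).

## 2 Related Work

**Benefits of Equivariance.** Sample complexity gains for invariant kernels are established in [3, 4, 5]. These works give the learner the true action, and that action preserves the input distribution. Neither assumption holds here.

**Mismatched Symmetry.** Extrinsic equivariance was introduced and tested in [2] and defined pointwise in [1]. Shao et al. [7] show that enforcing invariance can be suboptimal in PAC learning. Petrache and Trivedi [8] balance generalization against the approximation error of an inexact symmetry. The closest theoretical work is Lawrence et al. [6], who show that augmentation can help or harm linear regression under a non-invariant covariance. Their target is invariant under the imposed action and their features are fixed. We know of no earlier proof that imposing one action yields the gain of a different, unknown action.

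**Learning Symmetries and Features.** Park et al. [9] place an unconstrained encoder before an equivariant head. Proposition 3.2 shows that an extrinsically equivariant network already has this form. Soleymani et al. [10] study symmetry discovery for exactly invariant learning. Layer-wise training with a large first step comes from [11, 12], and our objective is a kernel-target alignment [13]. Pair statistics were used below the learning threshold in [14]. Growing a full correspondence from a small aligned part is familiar from seeded graph matching [15].

**Learning Curves.** The equation defining $\mathcal E$ is a known fixed-point formula [16, 17]. We verify it for our kernels by the standard leave-one-out method [18].

## 3 Preliminaries

**Problem Statement.** Fix a finite group $G$, a subgroup $H$, a noise level $s>0$, and a function
$$k(t)=\sum_{j\ge1}k_jt^j,\qquad k_j\ge0,\qquad k(1)=1 .$$
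After centering and scaling, the kernel of an infinitely wide fully connected network on the sphere has this form. We assume $k_j>0$ for some $j\ge3$ and let $\ell$ be the smallest such $j$. All other objects may depend on $d$, and limits are taken as $d\to\infty$.

The latent state $z$ is uniform on the unit sphere of $\mathbb R^d$. The *latent action* is a representation $\rho:H\to O(d)$ with $\operatorname{tr}\rho(h)=o(d)$ for $h\ne e$. Permutation actions with few fixed coordinates are examples. The ground truth $F$ is a random infinitely wide $H$-invariant network, that is, a centered Gaussian process with covariance
$$K_H(z,z')=\sum_{h\in H}k(\langle z,\rho(h)z'\rangle).$$
The learner receives $n$ independent samples
$$x=Az,\qquad y=F(z)+s\xi,\qquad \xi\sim N(0,1).$$
The *camera* $A:\mathbb R^d\to X$ is an injective linear map with $\mathbb E\|x\|^2=1$. The group $G$ acts orthogonally on $X$. We replace $X$ by the span of the copies $gA\mathbb R^d$. The error of a predictor is
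$$\operatorname{err}(\hat f)=\mathbb E_z\big(\hat f(Az)-F(z)\big)^2,$$
and $\mathbb E\operatorname{err}$ also averages over $F$ and the samples.

The learner knows $k$, $s$, the action of $G$, and $AA^\top$. It knows neither $H$ nor $\rho$. Knowing $AA^\top$ is inexpensive, since $d(d+1)/2$ unlabeled inputs almost surely determine the ellipsoid that carries the data.

**Notation.** For matrices, $\|\cdot\|$ is the operator norm. For maps $B,B':\mathbb R^d\to X$ we use $\langle B,B'\rangle=\operatorname{tr}(B^\top B')/d$. Constants $C$ do not depend on $d$, $n$, or the number of gradient steps.

Let $\mathcal Y_j$ be the space of traceless symmetric tensors of order $j$ on $\mathbb R^d$. Its dimension is $N_j\sim d^j/j!$. Let $Y_j(z)$ be the projection of $z^{\otimes j}$ onto $\mathcal Y_j$, scaled so that its coordinates are orthonormal spherical harmonics.

### 3.1 Linearly Extrinsic Equivariance

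In [1], equivariance is extrinsic at $(x,g)$ if $x$ is in distribution and $gx$ is not. We need a stronger form.

**Definition 3.1 (Linearly Extrinsic Equivariance).** The action of $G$ is *linearly extrinsic* if there is a constant $\kappa$ such that $\|A\|\le\kappa$ and
$$\Big\|\sum_{g\in G}gAv_g\Big\|^2\ge\kappa^{-2}\sum_{g\in G}\|v_g\|^2\qquad\text{for all }v_g\in\mathbb R^d .$$

This is quantitative linear independence of the copies. It implies that $gx$ is out of distribution for every input $x$ and every $g\neq e$. Its meaning is explained by an instance of Frobenius reciprocity.

**Proposition 3.2.** The copies $gA\mathbb R^d$ are linearly independent if and only if, for every representation $W$ of $G$ and every linear $B:\mathbb R^d\to W$, there is an equivariant linear $L:X\to W$ with $LA=B$. This $L$ is unique.

*Proof.* Equivariance forces $L(\sum_g gAv_g)=\sum_g gBv_g$, and independence makes this well defined. Conversely, take $W=\mathbb R^G\otimes\mathbb R^d$ and $Bv=\delta_e\otimes v$. Applying $L$ to a relation $\sum_g gAv_g=0$ gives $\sum_g\delta_g\otimes v_g=0$, so all $v_g$ vanish. ∎

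### 3.2 Weak Alignment

For $B:\mathbb R^d\to X$, define
$$c_B(g,h)=\mathbb E_z\langle gBz,B\rho(h)z\rangle=\langle B,gB\rho(h)^{-1}\rangle .$$
Thus $c_A(g,h)$ is the correlation between transforming the image by $g$ and transforming the scene by $h$.

**Definition 3.3 (Weak Alignment).** Let $\alpha=\alpha_d\in(0,1]$ converge to some $\alpha_0\ge0$. The two actions are *aligned at level $\alpha$* if
$$c_A(g,h)/\alpha\;\longrightarrow\;\begin{cases}a(h)&g=h\ne e,\\0&g\ne h,\end{cases}$$
for a function $a:H\setminus\{e\}\to[0,1]$ whose support generates $H$.

**Example 3.4 (A scrambled camera).** Let $H=G$ and $\mathbb R^d=Z_1\oplus Z_2$, where both summands are multiples of the regular representation and $\dim Z_1=\alpha d$. Let $G$ act on $Z_1\oplus(\mathbb R^G\otimes\mathbb R^d)$ through $\rho$ on the first summand and by permuting blocks on the second. For an unknown rotation $U$ of $Z_2$, set
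$$A(z_1,z_2)=\big(z_1/\sqrt2,\;\delta_e\otimes(z_1/\sqrt2,\,Uz_2)\big).$$
Definition 3.1 holds with $\kappa=\sqrt2$, and Definition 3.3 holds with $a=1/2$. Only a small patch of the image transforms with the scene. The input distribution does not depend on $U$, so unlabeled data cannot reveal the latent action on the rest.

### 3.3 The Network and Its Training

The network is an equivariant linear layer $L:X\to X$ followed by an infinitely wide invariant head with kernel $\sum_{g\in G}k(\langle u,gu'\rangle)$. We extend $k$ arbitrarily outside $[-1,1]$. The predictor is exactly $G$-invariant for every $L$.

Fix $\epsilon>0$ and a number of steps $T$. We assume
$$\alpha^{\ell-1}\ge d^{-1/2+2\epsilon},\qquad\text{and set}\qquad m=\big\lceil d^{\ell/2+1+\epsilon}/\alpha^{\ell-1}\big\rceil. \tag{1}$$
Then $d^{5/2}\le m\le 2d^{\ell-\epsilon}$. Put $\Psi(x)=A^{\otimes\ell}Y_\ell(z)$. This tensor depends only on $x$ and $AA^\top$, so the learner can compute it. Training has three stages and takes polynomial time.

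1. **Gradient steps.** Start from $L=\mathrm{Id}$. At each step $t=0,\dots,T-1$, average $y\Psi(x)$ over each of two fresh batches of size $m$, obtaining $\hat\Psi$ and $\hat\Psi'$. Form the degree-$\ell$ kernel-target alignment
$$\hat J(L)=\frac1{2\ell k_\ell}\sum_{g\in G}\big\langle L^{\otimes\ell}\hat\Psi,\,(gL)^{\otimes\ell}\hat\Psi'\big\rangle .$$
Take its gradient over equivariant maps in the inner product $\mathbb E\langle Lx,L'x\rangle$. Project it onto the tangent space of the sphere $\mathbb E\|Lx\|^2=1$, ascend, and renormalize. With $\eta=1/(2|G|)$, the first step size is $\eta/\alpha^{\ell-1}$ and all later ones are $\eta$.

2. **Whitening.** Let $S(B)=\sum_g gBB^\top g^{-1}$, and let $\chi(\lambda)$ equal $\lambda^{-1/2}$ for $\lambda\ge1/T$ and zero otherwise. Replace $L$ by $\chi(S(LA))L$. Unless this is zero, rescale it so that $\|LA\|=1$. This is PCA whitening of the augmented hidden features, and it preserves equivariance.

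3. **Readout.** Fit the head on the remaining $n-2Tm$ samples by minimizing the sum of squared residuals plus $s^2$ times the squared kernel norm.

The gradient in stage 1 is the ordinary gradient preconditioned by the inverse covariance of the augmented inputs. The *unconstrained network* is the same procedure with $G$ replaced by the trivial group.

## 4 Helpful Extrinsic Equivariance

Unless stated otherwise, this section assumes Definitions 3.1 and 3.3 and condition (1).

### 4.1 Lower Bound for All Learners

Define $\mathcal E(n)=\tau-s^2$, where $\tau$ is the unique positive solution of
$$1=\frac{s^2}{\tau}+\sum_{j\ge1}\frac{k_j}{\tau+nk_j/N_j}. \tag{2}$$

**Proposition 4.1.** If $n\to\infty$, the least expected error of any learner that knows $A$, $H$, and $\rho$ is $\mathcal E(|H|n)+o(1)$. This holds for every injective camera.

The proof is in Appendix B. We now show that the network reaches this bound without that knowledge.

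### 4.2 Recovery of the Latent Symmetry

By Proposition 3.2, $L\mapsto B=LA$ is an isometry from the equivariant layers onto all linear maps $\mathbb R^d\to X$. We may therefore analyze training in terms of $B$. We first identify its destination.

**Lemma 4.2.** Assume only Definition 3.1, and let $\bar A=\sum_{h\in H}hA\rho(h)^{-1}$. The nonzero eigenvalues of $S(\bar A)$ lie in $[|H|^2\kappa^{-2},C]$. With the inverse taken on the range, $B_*=\sqrt{|H|}\,S(\bar A)^{-1/2}\bar A$ satisfies
$$hB_*=B_*\rho(h)\quad(h\in H),\qquad B_*^\top gB_*=\begin{cases}\rho(g)&g\in H,\\0&g\notin H.\end{cases} \tag{3}$$

*Proof.* We have $h\bar A=\bar A\rho(h)$, and $S(\bar A)$ commutes with $G$. This gives the first identity. Choose representatives $g_1=e,\dots,g_r$ of $G/H$ and let $Z=[g_1\bar A,\dots,g_r\bar A]$. Definition 3.1 gives $Z^\top Z\succeq|H|\kappa^{-2}I$, and $S(\bar A)=|H|ZZ^\top$. This proves the eigenvalue bounds. Finally, $[g_1B_*,\dots,g_rB_*]=(ZZ^\top)^{-1/2}Z$ has orthonormal columns. ∎

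After the layer $B_*$, the elements of $H$ act as the true symmetry. The other elements of $G$ move the data to orthogonal subspaces, where they have no effect. In particular, the kernel of the head becomes exactly $K_H$.

**Lemma 4.3.** Let
$$\Gamma(B)=\sum_{g\in G,\,h\in H}c_B(g,h)^{\ell-1}\,gB\rho(h)^{-1}.$$
Let $\bar B$ be deterministic with bounded norm. Let $B$ depend on $F$ and on earlier batches, with $\|B\|=O_P(1)$. There are deterministic scalars $\gamma_d\to1$ such that
$$\|\nabla\hat J(B)-\gamma_d\Gamma(\bar B)\|=o_P(\alpha^{\ell-1})+O_P(\|B-\bar B\|).$$

The proof is in Appendix C. The initial alignment enters $\Gamma$ only through the scalars $c_B(g,h)$, whereas the entire unknown matrix $\rho(h)$ appears in the gradient. This is how a small aligned patch exposes the symmetry everywhere.

**Theorem 4.4.** There are constants $C$ and $\theta<1$ such that, for every sufficiently large fixed $T$, the layer produced by stage 2 satisfies $\|LA-B_*\|\le C\theta^T$ with probability tending to one.

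*Proof.* **Reduction to the group.** For $w:H\to[0,\infty)$, put $A_w=\sum_h w(h)\,hA\rho(h)^{-1}$. Let $c^0(e)=1$ and $c^0(h)=\alpha_0a(h)$ for $h\ne e$. Expanding and using Definition 3.3 gives
$$c_{A_w}(g,h)=\sum_{u,v\in H}w(u)w(v)\,c_A(u^{-1}gv,u^{-1}hv)\longrightarrow\mathbb 1(g=h)\,c_w(h), \tag{4}$$
where $c_w(h)=\sum_{u,v}w(u)w(v)c^0(u^{-1}hv)$.

We define functions $w_t$ that do not depend on $d$. Let $w_0=\delta_e$ and write $c_t=c_{w_t}$. Let $b_0=a^{\ell-1}$ and $b_t=c_t^{\ell-1}$ for $t\ge1$. Set
$$\mu_t=\delta_e+\eta\sum_{h\ne e}b_t(h)\big(\delta_h-c_t(h)\delta_e\big),\qquad w_{t+1}\propto\mu_t*w_t,$$
normalized by $c_{t+1}(e)=1$.

By induction, $w_t\ge0$ and $0\le c_t\le1$, the upper bound coming from (4) and Cauchy–Schwarz. Indeed, these bounds imply that $\mu_t$ is nonnegative, that $\mu_t(e)\ge1/2$, and that its mass lies in $[1,3/2]$. Since $\|w\|_2^2\le c_w(e)\le\|w\|_1^2$, we also have $1\le\|w_t\|_1\le\sqrt{|H|}$.

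We claim that the iterates satisfy $\|B_t-A_{w_t}\|=o_P(1)$ for each fixed $t$. At $t=0$, apply Lemma 4.3 with $B=\bar B=A$. The tangential projection removes the term $(g,h)=(e,e)$ exactly. After multiplication by $\eta/\alpha^{\ell-1}$, Definition 3.3 shows that the increment is
$$\eta\sum_{h\neq e}b_t(h)\big(hA_{w_t}\rho(h)^{-1}-c_t(h)A_{w_t}\big)+o_P(1)$$
with $t=0$. For $t\ge1$ the same expression follows from (4) and Lemma 4.3 with $\bar B=A_{w_t}$. Adding $B_t$ gives $A_{\mu_t*w_t}+o_P(1)$. Renormalizing proves the claim.

**Mixing.** For $t\ge1$ we can write $w_t=\pi*\mu_0$, where $\pi\ge0$ has mass at least $2/3$. Choose $p\in H$ with $\pi(p)\ge2/(3|H|)$. For each $\sigma$ in the support of $a$,
$$c_t(p\sigma p^{-1})\ge w_t(p\sigma)\,w_t(p)\ge\tfrac12\pi(p)^2\eta\,a(\sigma)^{\ell-1}.$$
Hence each probability measure $\mu_t/\|\mu_t\|_1$ puts mass at least $\beta$ on $e$ and on every element of some generating set, where $\beta>0$ does not depend on $t$.

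Convolution with such a measure strictly contracts the mean-zero functions in $\ell^2(H)$, since equality would force invariance under the generators. These measures form a compact set, so the contraction is uniform. Thus $w_t$ converges exponentially to a constant function, with value $\omega\in[1/|H|,1]$. For some $\theta\in(0,1)$,
$$\|B_T-\omega\bar A\|\le C\theta^T+o_P(1).$$

**Whitening.** By Lemma 4.2, for large $T$ the spectra of $S(B_T)$ and $S(\omega\bar A)$ lie in $[0,C\theta^T]\cup[\kappa^{-2}/2,C]$ with probability tending to one. The threshold $1/T$ falls in the gap. On these spectra, $\chi$ agrees with one smooth compactly supported function that does not depend on $T$. Such functions are Lipschitz in operator norm. So the whitened layer is within $C\theta^T$ of $B_*/\sqrt{|H|}$, and rescaling finishes the proof. ∎

For $\ell=3$ and constant alignment, this recovery uses $O(d^{5/2+\epsilon})$ samples. At that sample size no learner can yet predict the cubic part of $F$, which is the part used to find the symmetry.

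### 4.3 Error of the Trained Network

**Theorem 4.5.** Suppose $n/m\to\infty$. The trained equivariant network $\hat f$ satisfies
$$\lim_{T\to\infty}\limsup_{d\to\infty}\big|\mathbb E\operatorname{err}(\hat f)-\mathcal E(|H|n)\big|=0 .$$
For every sufficiently large fixed $T$, the unconstrained network has expected error $\mathcal E(n)+o(1)$.

The proof is in Appendix D. The network adapts to whichever subgroup $H$ is present. If $H$ is trivial, the constraint costs nothing asymptotically.

**Example 4.6.** Let $k(t)=t^3$, $G=H=C_8$, and $n\sim N_3/8$. As $s\to0$, Equation (2) gives $\mathcal E(\psi N_3)\to\max(1-\psi,0)$. So at low noise the equivariant network has error near $0$, while the unconstrained network has error near $7/8$. This holds even for the scrambled camera with an aligned fraction of only $d^{-1/5}$.

**Example 4.7 (A perfect camera can be worse).** Suppose $H\neq G$ and $\rho$ extends to $G$ with all nonidentity traces $o(d)$. If the camera is an exactly $G$-equivariant isometry, then $G$-invariance is incorrect. The invariant regression bound of [1], evaluated using (5) in Appendix A, gives an expected error of at least $1-|H|/|G|-o(1)$ at every sample size. With a linearly extrinsic, weakly aligned camera, the same architecture is Bayes-optimal.

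Alignment is needed only to guide the optimization.

**Proposition 4.8.** Assume Definition 3.1 but no alignment, and let $n\ge d^{2+\epsilon}$. For every $\zeta>0$, choosing $L$ by exhaustive validation and clipping the output gives expected error at most $\mathcal E(|H|n)+\zeta+o(1)$.

The proof is in Appendix E.

### 4.4 Lower Bound for Kernel Methods

Call an estimator *linear* if $\hat f(x)=\sum_i w_i(x)y_i$. The weights may depend on all inputs, their distribution, and the action of $G$, but not on the labels. This includes ridge regression with any kernel chosen without labels, with or without invariance or augmentation.

**Theorem 4.9.** In Example 3.4 with $\alpha\to0$ and $n\to\infty$, every linear estimator has
$$\sup_U\mathbb E\operatorname{err}(\hat f)\ge\mathcal E(n)-o(1).$$

The proof is in Appendix F. The gain in Theorem 4.5 therefore cannot be explained by any fixed kernel.

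## 5 Harmful Extrinsic Equivariance

Linear independence requires $\dim X=|G|d$. When the copies are crowded into a much smaller space, no choice of first layer may be adequate. In this section we drop Definitions 3.1 and 3.3.

**Theorem 5.1.** Let $k(t)=t^\ell$. Suppose $\dim X/d\to r$ and $\operatorname{tr}(g|_X)=o(d)$ for $g\ne e$. For every sample size and every method of training the equivariant network,
$$\mathbb E\operatorname{err}(\hat f)\ge1-r^\ell\,|H|/|G|-o(1).$$

*Proof.* Every predictor is a $G$-invariant homogeneous polynomial of degree $\ell$ on $X$. The trace of $g$ on these polynomials, before imposing invariance, is $(\operatorname{tr}g)^\ell/\ell!+O(d^{\ell-1})$. Averaging over $G$ shows that the invariant ones form a space of dimension $(r^\ell/|G|+o(1))N_\ell$.

The degree-$\ell$ harmonic part of $\hat f(Az)$ therefore lies in a fixed space of at most this dimension. By Appendix A, the covariance of the degree-$\ell$ part of $F$ has trace $1-o(1)$ and norm at most $|H|/N_\ell$. The fixed space captures at most $r^\ell|H|/|G|+o(1)$ of that trace. ∎

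**Example 5.2.** Let $X=\mathbb R^d$ be a multiple of the regular representation, let $H$ be trivial, and choose a well-conditioned $A$ with $gAA^\top g^{-1}\ne AA^\top$ for all $g\ne e$. The copies of the data are distinct ellipsoids, which meet in null sets. The equivariance is extrinsic almost everywhere, and the lower bound of [1] is zero. Nevertheless, the equivariant network has error at least $1-1/|G|-o(1)$, while the error of the unconstrained network tends to zero once $n\gg d^\ell$.

## 6 Discussion

In this model, the feature that makes an extrinsic symmetry look useless is what makes it work. Because the copies of the data are independent, the first layer is unconstrained on the data, while the head keeps the structure of the group. Training attaches that structure to the symmetry present in the labels.

The results have several limits. The group is fixed and finite, the camera is linear and injective, the latent state is spherical, and the error is averaged over a Gaussian process target. Training is layer-wise, uses an alignment objective, and takes the scale $\alpha$ as a hyperparameter. We do not analyze end-to-end descent on the squared loss, and we report no experiments. Definition 3.1 and Theorem 5.1 also leave a gap, since cameras with mildly dependent copies are covered by neither. Closing that gap and finding the smallest alignment that gradient methods can exploit remain open.

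## A Harmonics and Ridge Regression

**Harmonic expansion.** We have $\langle Y_j(z),Y_j(z')\rangle=N_jP_j(\langle z,z'\rangle)$, where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. For fixed $j$, $P_j(t)\to t^j$ uniformly on $[-1,1]$. Each $t^j$ is a convex combination of $P_0,\dots,P_j$, and the weight of $P_j$ tends to one. Hence
$$k=\sum_{j\ge0}k_{j,d}P_j,\qquad k_{j,d}\ge0,\qquad\sum_j|k_{j,d}-k_j|\to0,$$
where $k_0=0$. It follows that $F=\sum_jF_j$ with $F_j=\langle\Theta_j,Y_j\rangle$. The $\Theta_j\in\mathcal Y_j$ are independent centered Gaussians with covariance $(k_{j,d}/N_j)\sum_h\rho(h)^{\otimes j}$.

If $O$ is orthogonal and $\operatorname{tr}O=o(d)$, then $\langle z,Oz\rangle\to0$ in probability. So for fixed $j\ge1$,
$$\operatorname{tr}(O^{\otimes j}|_{\mathcal Y_j})/N_j=\mathbb E\,P_j(\langle z,Oz\rangle)\to0. \tag{5}$$
In particular, the dimension $N_j^H$ of the $H$-invariant part of $\mathcal Y_j$ satisfies $|H|N_j^H/N_j\to1$.

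**Ridge regression.** Let $\phi,\psi$ be feature maps into one Hilbert space, with squared norms at most $|G|$. Let $\mathcal R(\phi,\psi)$ be $s^2$ plus the expected error of ridge regression with features $\phi$, penalty $s^2$, and $n$ samples, on a centered target with covariance $\langle\psi(z),\psi(z')\rangle$. Ridge regression with features $\psi$ is the best linear estimator for such a target. It is Bayes-optimal if the target is Gaussian.

**Lemma A.1.** The following hold uniformly in $n$ and $d$.

(a) Both $\mathcal R(\phi,\psi)$ and $\mathcal R(\phi,\phi)$ are within $C\|\phi-\psi\|_{L^2}$ of $\mathcal R(\psi,\psi)$.

(b) On a fixed target $q$ with noiseless labels, the expected error is at most $C(\|q-\langle v,\phi\rangle\|_{L^2}^2+\|v\|^2/n)$ for every $v$. Label noise adds at most $C$.

*Proof.* Draw $n+1$ inputs, and let $\Phi_\phi$ be their feature matrix. Put
$$Q=(\Phi_\phi\Phi_\phi^\top+s^2)^{-1},\qquad\Lambda=\operatorname{diag}(Q)^{-1}Q.$$
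By the Schur complement formula, $\Lambda$ maps labels to leave-one-out residuals, and $1/Q_{ii}\le|G|+s^2$. Therefore $\|\Lambda\|\le C$ and $\|\Lambda\Phi_\phi\|\le C$. By exchangeability, the expected squared test residual is $\mathbb E\|\Lambda y\|^2/(n+1)$. This proves (b), and it gives
$$\mathcal R(\phi,\psi)=\frac{\mathbb E\big(\|\Lambda\Phi_\psi\|_{HS}^2+s^2\|\Lambda\|_{HS}^2\big)}{n+1}.$$
So $\sqrt{\mathcal R}$ is bounded and Lipschitz in its second argument. With $\delta=\|\phi-\psi\|_{L^2}$, optimality among linear estimators yields
$$\sqrt{\mathcal R(\psi,\psi)}\le\sqrt{\mathcal R(\phi,\psi)}\le\sqrt{\mathcal R(\phi,\phi)}+C\delta\le\sqrt{\mathcal R(\psi,\phi)}+C\delta\le\sqrt{\mathcal R(\psi,\psi)}+2C\delta .$$
This proves (a). ∎

## B Proof of Proposition 4.1

Let $\lambda=s^2$, and let $\phi$ be a feature map for $K_H$. It is bounded. It also has a modulus of continuity independent of $d$, because $k$ is continuous. Write $\phi_i=\phi(z_i)$ and
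$$\Sigma=\mathbb E\,\phi\otimes\phi,\qquad\hat S=\sum_i\phi_i\otimes\phi_i,\qquad R=(\hat S+\lambda)^{-1}.$$
Let $R_i$ be $R$ with sample $i$ omitted. The Bayes error is $\mathbb E\hat\tau-\lambda$, where $\hat\tau=\lambda+\lambda\operatorname{tr}R\Sigma$.

Let $\tau\in[\lambda,\lambda+|H|]$ solve
$$1=\lambda/\tau+\operatorname{tr}\Sigma(n\Sigma+\tau)^{-1}, \tag{6}$$
and put $W=n\Sigma(n\Sigma+\tau)^{-1}$. We write $\approx$ when a difference tends to zero in $L^1$. For $M\in\{I,W\}$,
$$\langle\phi_i,R_iM\phi_i\rangle\approx\operatorname{tr}R_iM\Sigma\approx\operatorname{tr}RM\Sigma .$$
The first step is Lévy's concentration theorem [19], applied conditionally on $R_i$: bounded functions with a common modulus of continuity concentrate at their means on high-dimensional spheres. For the second step, Sherman–Morrison gives
$$0\le\operatorname{tr}(R_i-R)M\Sigma\le C\langle R\phi_i,\Sigma R\phi_i\rangle,$$
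and the sum over $i$ of the right side is $C\operatorname{tr}R\hat SR\Sigma\le C$.

Let $v=\lambda\operatorname{tr}RW\Sigma\in[0,\hat\tau-\lambda]$. Using $R\phi_i=R_i\phi_i/(1+\langle\phi_i,R_i\phi_i\rangle)$ and $W/n=(I-W)\Sigma/\tau$, we obtain
$$1-\frac\lambda\tau=\frac{\operatorname{tr}W}n=\frac1n\sum_i\langle\phi_i,RW\phi_i\rangle+\frac\lambda n\operatorname{tr}RW\approx\frac v{\hat\tau}+\frac{\hat\tau-\lambda-v}\tau .$$
This rearranges to $(\tau-\hat\tau)(1-v/\hat\tau)\approx0$. Since $1-v/\hat\tau\ge\lambda/(\lambda+|H|)$, we conclude that $\hat\tau\approx\tau$.

The trace in (6) equals
$$\sum_j\frac{|H|N_j^H}{N_j}\cdot\frac{k_{j,d}}{\tau+|H|nk_{j,d}/N_j}.$$
By Appendix A, it differs by $o(1)$ from the sum in (2) at sample size $|H|n$, uniformly in $n$ and $\tau\ge\lambda$. The right sides of (2) and (6) have derivative at most $-\lambda/\tau^2$ in $\tau$. Hence their roots differ by $o(1)$. ∎

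The same stability shows that $\mathcal E(n')-\mathcal E(n)\to0$ whenever $n'/n\to1$.

## C Proof of Lemma 4.3

Write $\Theta=\Theta_\ell$, and let $\hat\Theta,\hat\Theta'$ be the two batch averages of $yY_\ell(z)$. Given $F$, they are independent with mean $\Theta$. View each tensor as a $d\times d^{\ell-1}$ matrix. With $M_g=(B^\top gB)^{\otimes(\ell-1)}$, differentiation gives
$$\nabla\hat J(B)=\frac d{2k_\ell}\sum_g gB\big(\hat\Theta M_g^\top\hat\Theta'^\top+\hat\Theta'M_g^\top\hat\Theta^\top\big). \tag{7}$$

**The mean over targets.** Let $V$ be a deterministic $d\times d$ matrix of bounded norm, and let $M=V^{\otimes(\ell-1)}$. For unit vectors $v,w$,
$$v^\top\Theta M^\top\Theta^\top w=\langle\Theta,(wv^\top\otimes M)\Theta\rangle .$$
Its mean is
$$\frac{k_{\ell,d}}{N_\ell}\sum_h\operatorname{tr}\big[(wv^\top\otimes M)\,\rho(h^{-1})^{\otimes\ell}\,\Pi\big],$$
where $\Pi$ projects onto $\mathcal Y_\ell$. The projection onto all symmetric tensors differs from $\Pi$ by a projection of rank $O(d^{\ell-2})$. Replacing $\Pi$ by it changes each trace by $O(d^{\ell-2})$.

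That projection is the average of the $\ell!$ permutations of the tensor factors. Each permutation contributes a product of traces, one per cycle. The cycle containing the first factor contributes $O(1)$, and every other cycle contributes $O(d)$. So each nonidentity permutation contributes $O(d^{\ell-2})$. The identity contributes $v^\top\rho(h)^{-1}w\cdot\operatorname{tr}(V\rho(h)^{-1})^{\ell-1}$.

**Fluctuation over targets.** The Hanson–Wright inequality [20] states that a quadratic form with matrix $Q$ in a standard Gaussian vector is within $C(\|Q\|_{HS}\sqrt t+\|Q\|t)$ of its mean, except with probability $2e^{-t}$. The covariance of $\Theta$ has norm $O(d^{-\ell})$. So here $\|Q\|\le Cd^{-\ell}$ and $\|Q\|_{HS}\le Cd^{-(\ell+1)/2}$.

Take $t=5d$ and a union bound over $v,w$ in a $1/4$-net of size $9^d$. With $\gamma_d=k_{\ell,d}d^\ell/(k_\ell\,\ell!\,N_\ell)\to1$, we obtain
$$\Big\|\frac d{k_\ell}\Theta M^\top\Theta^\top-\gamma_d\sum_h\Big(\frac{\operatorname{tr}V\rho(h)^{-1}}d\Big)^{\ell-1}\rho(h)^{-1}\Big\|=O_P\big(d^{-1}+d^{1-\ell/2}\big). \tag{8}$$
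By (1), this is $o_P(\alpha^{\ell-1})$. Taking $V=I$ also shows that $\|\Theta\|=O_P(d^{-1/2})$.

**Sampling error.** Let $\Delta=\hat\Theta-\Theta$. Let $Q$ be a $d^{\ell-1}\times q$ matrix with $d\le q\le d^{\ell-1}$, independent of this batch given $F$. We claim that
$$\|\Delta Q\|=O_P\big(\|Q\|\sqrt{q/m}\,\log d\big). \tag{9}$$

We use the following bound of Tropp [21]. For a sum $Z$ of independent centered $d_1\times d_2$ matrices $X_i$,
$$(\mathbb E\|Z\|^2)^{1/2}\le C\sqrt{\nu\log(d_1+d_2)}+C\log(d_1+d_2)\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2},$$
where $\nu=\max(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|)$.

Condition on $F$ and $Q$, scale so that $\|Q\|=1$, and let $X_i$ be the centered version of $y_iY_\ell(z_i)Q$. The conditional norm $\|y\|_{L^8}$ is $O_P(1)$, since $F(z)$ is Gaussian with bounded variance for each $z$. For unit $v,w$, the function $v^\top Y_\ell(z)Qw$ is a degree-$\ell$ harmonic of $L^2$ norm at most one. By hypercontractivity [22], its $L^8$ norm is bounded independently of $d$.

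Hölder's inequality and summation over orthonormal bases now give
$$\nu=O_P(mq),\qquad(\mathbb E\|X_i\|_{HS}^4)^{1/4}=O_P(\sqrt{dq}).$$
The maximum term is thus $O_P(m^{1/4}\sqrt{dq})$. This is $O_P(\sqrt{mq})$ because $m\ge d^2$. Dividing by $m$ proves (9).

**Conclusion.** Put $\Delta'=\hat\Theta'-\Theta$. Applying (9) with $Q=I$ gives
$$\|\hat\Theta'\|=O_P\big(d^{-1/2}+\sqrt{d^{\ell-1}/m}\,\log d\big).$$
Next write
$$\hat\Theta M_g^\top\hat\Theta'^\top-\Theta M_g^\top\Theta^\top=\Delta\,(M_g^\top\hat\Theta'^\top)+(\Delta'M_g\Theta^\top)^\top$$
and apply (9) with $q=d$ to both terms. Replacing the batch averages by $\Theta$ in (7) therefore costs
$$O_P\big((d/\sqrt m+d^{\ell/2+1}/m)\log^2d\big).$$
By (1), both terms in the inner parentheses are at most $d^{-\epsilon/2}\alpha^{\ell-1}$, so this cost is $o_P(\alpha^{\ell-1})$.

Since $d\|\Theta\|^2=O_P(1)$, replacing $B$ by $\bar B$ then costs $O_P(\|B-\bar B\|)$. Applying (8) with $V=\bar B^\top g\bar B$ for each $g$ completes the proof. ∎

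## D Proof of Theorem 4.5

Let $B=LA$ be the final layer, and let $\delta=C\theta^T$ be the bound in Theorem 4.4. The head has features
$$\phi_B(z)=|G|^{-1/2}\sum_g\big(\sqrt{k_j}\,(gBz)^{\otimes j}\big)_{j\ge1},\qquad\|\phi_B\|^2\le|G| .$$
By (3) and $k(0)=0$, the features $\phi_*=\phi_{B_*}$ have kernel $K_H$.

Given $F$ and the stage 1 data, the expected error is at most $C(1+\|F\|_{L^2}^2)$ by Lemma A.1(b). This bound has bounded second moment. So the event $\|B-B_*\|>\delta$ contributes $o(1)$, and we work on its complement. There
$$\sup_z\|\phi_B(z)-\phi_*(z)\|^2\le|G|\sum_jk_j\min(2,j\delta)^2=:\Omega(\delta)^2, \tag{10}$$
and $\Omega(\delta)\to0$ as $\delta\to0$.

The layer $B$ depends on $F$, so we condition on the stage 1 data and on $F_{<\ell}$. Write
$$F=F_{<\ell}+\hat F+\tilde F,$$
where $\hat F$ is the conditional mean of $F_{\ge\ell}$. Then $\tilde F$ is centered, with covariance at most $K_H$ in the positive semidefinite order. Ridge regression is linear in the labels. Its conditional expected error is therefore the sum of its error on $\tilde F$ with noise and its error on $F_{<\ell}+\hat F$ without noise.

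**The centered part.** The first error is at most $\mathcal R(\phi_B,\phi_*)-s^2$, evaluated at $n-2Tm\sim n$ samples. By Lemma A.1(a), (10), and Proposition 4.1, it is at most $\mathcal E(|H|n)+C\Omega(\delta)+o(1)$.

**The conditional mean.** Let $K_{\ge\ell}$ be the covariance of $F_{\ge\ell}$. The Gaussian conditioning formula gives
$$\mathbb E\|\hat F\|_{L^2}^2\le\frac{2Tm}{s^2}\,\mathbb E\,K_{\ge\ell}(z,z')^2\le\frac{2Tm|H|^2}{s^2N_\ell}\to0 .$$
Also $\mathbb E\|F_j\|_{L^2}^2\to0$ whenever $k_j=0$. By the choice of $\ell$, it remains only to approximate $F_1$ if $k_1>0$ and $F_2$ if $k_2>0$.

For any $G$-invariant tensor $W$ of order $j$ with $k_j>0$, the function $\langle W,(Bz)^{\otimes j}\rangle$ equals $\langle v,\phi_B(z)\rangle$ for some $v$ with $\|v\|\le C\|W\|_{HS}$. Let $g_i$ be the coset representatives from Lemma 4.2.

Write $F_1(z)=\langle u,z\rangle$. Then $u$ is $H$-invariant and $\|u\|^2=d\|F_1\|_{L^2}^2$. The vector $W=\sum_ig_iB_*u$ is $G$-invariant, and $B_*^\top W=u$ by (3). So $\langle W,Bz\rangle$ approximates $F_1$ with relative $L^2$ error $C\delta$.

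Write $F_2(z)=z^\top Qz$. Then $Q$ is symmetric, traceless, and $H$-invariant. Every traceless symmetric $Q$ satisfies
$$\|z^\top Qz\|_{L^2}^2=\frac{2\|Q\|_{HS}^2}{d(d+2)}.$$
The matrix $\tilde Q=\sum_ig_iB_*QB_*^\top g_i^{-1}$ is $G$-invariant, and $B_*^\top\tilde QB_*=Q$. Set
$$W=\tilde Q-tI,\qquad t=\frac{\operatorname{tr}B^\top\tilde QB}{\operatorname{tr}B^\top B}.$$
Then $|t|\le C\delta\|Q\|_{HS}/\sqrt d$. Thus $B^\top WB$ is traceless and lies within $C\delta\|Q\|_{HS}$ of $Q$ in Hilbert–Schmidt norm. Also $\|W\|_{HS}\le C\|Q\|_{HS}$, since $\dim X=|G|d$.

Lemma A.1(b) now bounds the expectation of the second error by $C(\delta^2+d^2/n)+o(1)$. Since $n\gg d^{5/2}$,
$$\mathbb E\operatorname{err}(\hat f)\le\mathcal E(|H|n)+C\Omega(\delta)+C\delta^2+o(1).$$
Let $T\to\infty$. The matching lower bound is Proposition 4.1.

**The unconstrained network.** The proof of Lemma 4.3 applies with the sum restricted to $g=e$. Since $c_A(e,h)=o(\alpha)$ for $h\ne e$, every projected increment is $o_P(1)$, so $B_T=A+o_P(1)$. For $T>2\kappa^2$, whitening gives an exact isometry with probability tending to one. The readout kernel is then $k(\langle z,z'\rangle)$. The exceptional event contributes $o(1)$ as above.

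The expected noiseless error of this readout is a bounded $O(d)$-invariant quadratic form in the target. By Schur's lemma it equals $\sum_j\beta_j\|F_j\|_{L^2}^2$ with $0\le\beta_j\le C$. Appendix A gives $\sum_j\big|\mathbb E\|F_j\|_{L^2}^2-k_{j,d}\big|\to0$. So the error is within $o(1)$ of the error on a target with covariance $k$. By Proposition 4.1 with trivial $H$, that error is $\mathcal E(n)+o(1)$. ∎

## E Proof of Proposition 4.8

Fix $\delta\in(0,1)$. Take a $\delta$-net of $\{L:\|LA\|\le1\}$ in the norm $\|LA\|$, of size at most $(3/\delta)^{|G|d^2}$. Hold out $\lceil n/\log d\rceil$ samples and fit a readout for each layer on the rest.

One layer in the net is within $\delta$ of $B_*$, and it does not depend on $F$. By (10), Lemma A.1(a), and Proposition 4.1, its expected error is at most $\mathcal E(|H|n)+C\Omega(\delta)+o(1)$.

Clip the predictions and the validation labels to $[-\log d,\log d]$. Since $F(z)$ and $y$ have Gaussian tails, clipping the predictions increases expected errors by at most $o(1)$. Clipping the labels changes the population losses by $o(1)$ in expectation, uniformly over the net. By Hoeffding's inequality, the expected maximum deviation of the validation losses from their means is
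$$O\big(\log^2d\,\sqrt{d^2\log d/n}\big)=o(1).$$
Select the layer with the least validation loss, and choose $\delta$ with $C\Omega(\delta)\le\zeta$. ∎

## F Proof of Theorem 4.9

Use $(z_1,Uz_2)$ as the latent variable. The camera is then fixed, and the latent action becomes $\rho_U=\rho|_{Z_1}\oplus U\rho|_{Z_2}U^\top$. Draw $U$ uniformly from $SO(Z_2)$.

The error of a linear estimator depends on the target distribution only through its covariance. After averaging over $U$, that covariance has the feature map
$$\bar\psi=\Big(\sqrt{k_{j,d}/N_j}\,(I+D_j)^{1/2}Y_j\Big)_j,\qquad D_j=\sum_{h\ne e}\mathbb E_U\,\rho_U(h)^{\otimes j}\big|_{\mathcal Y_j},$$
with $\|\bar\psi\|^2\le|G|$. So the averaged error is at least $\mathcal R(\bar\psi,\bar\psi)-s^2$.

Let $\psi$ be the same map with $D_j=0$. Its kernel is $k$. Since $(\sqrt{1+t}-1)^2\le t^2$ for $t\ge-1$,
$$\|\bar\psi-\psi\|_{L^2}^2\le\sum_jk_{j,d}\,\|D_j\|_{HS}^2/N_j .$$

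Fix $h\ne e$, take an independent copy $U'$, and let $O=\rho_U(h)\rho_{U'}(h)^\top$. The quantity $\operatorname{tr}O/d$ has mean $\alpha\to0$. It is $O(d^{-1/2})$-Lipschitz in $U$ and $U'$ in Hilbert–Schmidt distance. By concentration on the rotation group [19], it tends to zero in probability. Equation (5) then gives, for each fixed $j\ge1$,
$$\big\|\mathbb E_U\rho_U(h)^{\otimes j}|_{\mathcal Y_j}\big\|_{HS}^2/N_j=\mathbb E\operatorname{tr}(O^{\otimes j}|_{\mathcal Y_j})/N_j\to0 .$$

Since $\|D_j\|\le|G|$ and $\sum_j|k_{j,d}-k_j|\to0$, it follows that $\|\bar\psi-\psi\|_{L^2}\to0$. Lemma A.1(a) and Proposition 4.1 with trivial $H$ give
$$\mathcal R(\bar\psi,\bar\psi)-s^2=\mathcal E(n)+o(1).$$
The supremum over $U$ is at least the average, which proves the theorem. ∎
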